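# Universal scaling of higher-order spacing ratios in generic quantum graphs, and the order at which it ends

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Gaussian random matrices, the tails of the $k$-th order spacing ratio are governed by $\beta'=\beta k(k+1)/2+k-1$. Here the tails are determined for a single operator, with no ensemble average. The system is a one-vertex quantum graph with $N$ bonds of rationally independent lengths and a fixed scattering matrix, either symmetric unitary ($\beta=1$) or unitary ($\beta=2$). For almost every such matrix, the limiting distribution function of the ratios has the universal tails up to an order $k_*$, and no tails at higher orders. Outside a set of matrices of exponentially small measure, $k_*=\sqrt{2N/\beta}+O(1)$. Outside such a set, $k_*=\lfloor\sqrt N\rfloor-1$ when $\beta=2$ and $N$ is not a square.

## I. INTRODUCTION

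Spacing ratios allow a spectrum to be compared with random matrix theory without unfolding [1, 2]. For ordered levels $E_i$, the non-overlapping ratio of order $k$ is

$$r_i^{(k)}=\frac{E_{i+k}-E_i}{E_i-E_{i-k}}.$$

It was found numerically in Ref. [3], for random matrices and for several chaotic systems, that its distribution at Dyson index $\beta$ is close to the nearest-neighbour distribution at index

$$\beta'=\frac{k(k+1)}2\,\beta+k-1. \tag{1}$$

An exact relation of this kind is known at $\beta=2/k$ [4]. Bhosale [5] derived the corresponding tails of the density, $r^{\beta'}$ at zero and $r^{-2-\beta'}$ at infinity, for Gaussian matrices of dimension $2k+1$.

The applications, however, concern the spectrum of one given system. This raises two questions. Does the exponent in Eq. (1) hold without an ensemble average? If so, up to which order? The condition suggested in Ref. [5] is that the $2k+1$ levels lie within a Thouless energy.

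We answer both questions for a class of quantum graphs, which are standard models of quantum chaos [6]. Take $N$ directed bonds with lengths $L=(L_1,\dots,L_N)$, joined at one vertex with a unitary scattering matrix $S$. The operator $-i\,d/dx$ with the condition $\psi(0)=S\psi(L)$ is self-adjoint. Identifying vectors with diagonal matrices, its levels solve

$$\det\left(1-e^{iEL}S\right)=0. \tag{2}$$

The same equation describes a star graph with central scattering matrix $S$. Time-reversal symmetry corresponds to $S=S^T$.

Let $\mathcal M$ be the space of symmetric unitary matrices for $\beta=1$, and of all unitary matrices for $\beta=2$. Its invariant probability measure $\mathbb P$ is the circular orthogonal or unitary ensemble. We use $\mathbb P$ only to measure exceptional sets. The statistics are taken along the positive spectrum of one graph.

**Theorem 1.** *Let $\beta\in\{1,2\}$. For almost every $S\in\mathcal M$ there is an integer $k_*(S)\ge0$ such that the following holds for all rationally independent lengths and all $k\ge1$. The empirical distribution of the $r_i^{(k)}$ converges weakly to a limit, with distribution function $F_k$.*

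*(i) If $k\le k_*$, there are constants $0<C_\pm<\infty$, depending on $S$, $L$ and $k$, such that*

$$F_k(r)\sim C_-\,r^{\beta'+1}\quad(r\to0),\qquad 1-F_k(r)\sim C_+\,r^{-\beta'-1}\quad(r\to\infty). \tag{3}$$

*(ii) If $k>k_*$, all the ratios $r_i^{(k)}$ lie in a compact subinterval of $(0,\infty)$.*

*Case (i) can occur only if $\beta'+2\le N$.*

Equation (3) is the integrated form of the tails in Ref. [5]. Our main result is that the necessary condition $\beta'+2\le N$ is nearly sufficient.

**Theorem 2.** *There are absolute constants $A,c>0$ such that, for large $N$, the following hold outside a set of $S$ of measure at most $e^{-cN}$.*

*(a) For $\beta=1$ and $\beta=2$,*

$$\sqrt{2N/\beta}-A\le k_*(S)\le\sqrt{2N/\beta}-1 .$$

*(b) For $\beta=2$, case (i) holds whenever $(k+1)^2<N$, and case (ii) holds whenever $(k+1)^2>N$.*

For nearly equal lengths, the body of the distribution shows no such threshold.

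**Theorem 3.** *Let $\beta\in\{1,2\}$. For almost every $S$, as $L\to(1,\dots,1)$ through rationally independent vectors, $F_k$ converges weakly to a distribution function $G_k^S$. Let $G_k$ be the distribution function of the $k$-th order ratio in the circular ensemble of dimension $N$. For every $k$ and $r$,*

$$\int_{\mathcal M}\left|G_k^S(r)-G_k(r)\right|^2d\mathbb P(S)\le\frac1{2N}.$$

The description of graph spectra by a flow on a torus is due to Barra and Gaspard [7], who also discussed nearest-neighbour repulsion. Limiting gap distributions and the limit of equal lengths are studied in Refs. [8, 9]. Theorem 1 combines this description with the codimension count of von Neumann and Wigner [10], whose link with level repulsion is classical [11]. A related tube-volume argument was used for resonances in Ref. [12].

The number $k_*+1$ turns out to be the largest eigenvalue multiplicity of $e^{i\phi}S$ over all real diagonal $\phi$. Its upper bound is a unitary analogue of the Ledermann bound in factor analysis [13]. Counting parameters cannot give a lower bound. For example, if $S$ is near a cyclic permutation, no choice of $\phi$ produces even a double eigenvalue. We obtain the lower bound by a second-moment argument. It uses a complex measure, carried by highly degenerate matrices, whose low Fourier modes agree exactly with those of $\mathbb P$.

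Section II proves Theorem 1. Sections III and IV prove parts (a) and (b) of Theorem 2. Section V proves Theorem 3, and Sec. VI concludes.

## II. RESULTS: CASES OF $r\to0$ AND $r\to\infty$

Let $\mathbb T=(\mathbb R/4\pi\mathbb Z)^N$, with uniform probability measure $d\phi$. Put

$$U_\phi=e^{i\phi/2}Se^{i\phi/2}\in\mathcal M,\qquad Z_n=\{\phi:\dim\ker(1-U_\phi)=n\}.$$

Let $M(S)$ be the largest $n$ for which $Z_n\ne\emptyset$, and define $k_*=M(S)-1$. The space of real symmetric ($\beta=1$) or Hermitian ($\beta=2$) matrices of size $n$ has dimension

$$\kappa(n)=n+\beta n(n-1)/2,\qquad\text{so that}\qquad \kappa(k+1)=\beta'+2 .$$

### A. Local coordinates

Suppose $U_0\in\mathcal M$ has the eigenvalue $1$ with multiplicity $n$. For $U$ near $U_0$, choose a smooth orthonormal frame $\Psi(U)$ of the spectral subspace of the $n$ eigenvalues near $1$. For $\beta=1$ the spectral projections are real, and we take a real frame. The matrix

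$$H(U)=-i\log(\Psi^*U\Psi)$$

has the $n$ small eigenphases as its eigenvalues. Varying $U_0$ on its fixed space shows that $H$ is a submersion near $U_0$. Hence the matrices with multiplicity $n$ form a submanifold of codimension $\kappa(n)$.

The map $(\phi,S)\mapsto U_\phi$ is a submersion. By parametric transversality, for almost every $S$ the map $\phi\mapsto U_\phi$ is transversal to all these submanifolds. Fix such an $S$. Near each point of $Z_n$ there are then smooth coordinates $(H,y)$ on $\mathbb T$, in which $Z_n=\{H=0\}$. It follows that

$$\kappa(M(S))\le N,\qquad Z_n\neq\emptyset\quad\text{for }1\le n\le M(S). \tag{4}$$

This proves the last assertion of Theorem 1. Since $\kappa(n)\ge\beta n^2/2$, it also proves the upper bounds in Theorem 2.

### B. The limiting distribution

Let $E_i(\phi)$ be the ordered solutions of $\det(1-U_{\phi+EL})=0$, with multiplicity, and let $r_i(\phi)$ be their $k$-th order ratios. Replacing $\phi$ by $\phi+tL$ shifts these levels by $-t$.

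The eigenphases of $U_{\phi+EL}$ increase in $E$, with speeds between $\min L_j$ and $\max L_j$. The levels therefore depend continuously on $(\phi,L)$, and they have two further properties.

1. The spacings $E_{i+k}-E_i$ are bounded above, uniformly in $i$ and $\phi$.
2. For small $\epsilon$, if $n$ levels lie in $[-\epsilon,\epsilon]$, then $U_\phi$ has at least $n$ eigenphases in $[-C\epsilon,C\epsilon]$.

Let $g$ be continuous on $[0,\infty]$. Let $h$ be continuous, with compact support and integral one. The function $\sum_i h(E_i(\phi))g(r_i(\phi))$ is bounded, whatever value is assigned to $0/0$. It is continuous outside $\bigcup_{n\ge2}Z_n+\mathbb RL$. This set is null because $\kappa(2)\ge3$.

Weyl's equidistribution theorem therefore applies along $\phi=tL$. The average over $0\le t\le T$ equals $T^{-1}\sum_{0\le E_i\le T}g(r_i^{(k)})+O(T^{-1})$. Thus $F_k$ exists, and

$$\int g\,dF_k=\frac1\varrho\int_{\mathbb T}\sum_ih(E_i(\phi))\,g(r_i(\phi))\,d\phi, \tag{5}$$

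where $\varrho=\sum_jL_j/2\pi$ is the mean level density. As an identity of measures, Eq. (5) extends to nonnegative Borel $g$ and $h$ with $\int h=1$.

### C. The tails

Put $m=k+1$. If $m>M(S)$, compactness gives a neighbourhood of $0$ that never contains $m$ eigenphases of $U_\phi$. Property 2 then bounds $E_{i+k}-E_i$ below. Together with property 1, this proves case (ii).

Now let $m\le M(S)$. Taking $h=r^{-1}\mathbf 1_{[0,r]}$ in Eq. (5) gives

$$F_k(r)=\varrho^{-1}r^{\kappa(m)-1}\sigma_r(\mathbb T),\qquad d\sigma_r=r^{-\kappa(m)}\,\#\{i:0\le E_i\le r,\ r_i\le r\}\,d\phi . \tag{6}$$

We must show that $\sigma_r(\mathbb T)$ has a finite positive limit as $r\to0$.

By properties 1 and 2, the count in Eq. (6) is at most $N$. It vanishes unless $m$ eigenphases lie in $[-Cr,Cr]$. For small $r$, the measure $\sigma_r$ is therefore carried by a fixed finite family of charts covering $\bigcup_{n\ge m}Z_n$.

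In each chart, Lebesgue measure in $H$ gives its eigenvalues $\xi_j$ a density proportional to $\prod_{i<j}|\xi_i-\xi_j|^\beta$. Confining $m$ of them to $[-Cr,Cr]$ contributes $O(r^{\kappa(m)})$. Confining one more to $(-\delta,\delta)$ contributes a further factor $O(\delta)$. So, for small $r$ and $\delta$,

$$\sigma_r(\mathbb T)\le C,\qquad \sigma_r\{\text{at least $m+1$ eigenphases lie in }(-\delta,\delta)\}\le C\delta . \tag{7}$$

It remains to work near a point of $Z_m$. On $Z_m$, the derivative of $H$ in the direction $L$ is the positive definite matrix $V(y)=\Psi^*L\Psi$. Write $H=r\tilde H$. On the support of $\sigma_r$, the matrix $\tilde H$ stays bounded.

The $m$ levels near zero are $r(e_j+o(1))$, where $e_1\le\dots\le e_m$ are the eigenvalues of $-V^{-1/2}\tilde HV^{-1/2}$. All other levels stay away from zero. Only the lowest level of the cluster can contribute to Eq. (6). For that level, $E_i-E_{i-k}$ tends to a number $a(y)>0$. Hence the count converges almost everywhere to the indicator of

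$$\{\tilde H:\ 0\le e_1\le1,\ \ e_m-e_1\le a(y)\},$$

a bounded set of positive volume.

By dominated convergence, $\sigma_r$ converges vaguely, away from $\bigcup_{n>m}Z_n$, to a measure with positive density on $Z_m$. By Eq. (7), the total masses converge to a finite limit. By Eq. (4), the limit is positive. This proves the first part of Eq. (3). Reversing the energy axis replaces each ratio by its reciprocal, and the same argument gives the second part. ∎

## III. RESULTS: THE HIGHEST UNIVERSAL ORDER

### A. Spherical functions

Put $q=2/\beta$ and $\theta=1/q$. The space $\mathcal M$ is a compact symmetric space. Its group acts by $S\mapsto gSg^T$ for $\beta=1$ and by $S\mapsto g_1Sg_2^{-1}$ for $\beta=2$, with $g,g_1,g_2$ unitary. The stabilizer of the identity acts by orthogonal or unitary conjugation. We call a function or measure *central* if it is invariant under this stabilizer.

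We use the following standard facts [14, Chaps. VI and VII]. For integers $\lambda_1\ge\dots\ge\lambda_N$, set

$$x_i=q\lambda_i+N-i,\qquad X_\lambda=\{x_1,\dots,x_N\},\qquad X_0=\{0,\dots,N-1\}.$$

Write $\Delta(X)=\prod_{x>x'}(x-x')$. Then $L^2(\mathcal M)$ is an orthogonal sum of inequivalent irreducible spaces $\mathcal H_\lambda$, of dimensions

$$d_\lambda=[\Delta(X_\lambda)/\Delta(X_0)]^\beta .$$

The central functions in $\mathcal H_\lambda$ are the multiples of $\omega_\lambda=P_\lambda/P_\lambda(1^N)$, evaluated at the eigenvalues. Here $P_\lambda$ is the monic Jack polynomial with parameter $q$, that is, a Schur or zonal polynomial. Negative parts are allowed through $P_{\lambda+(1^N)}=z_1\cdots z_NP_\lambda$. We have

$$\int\omega_\lambda(g\cdot S)\,\overline{\omega_\lambda(S)}\,d\mathbb P=\frac{\omega_\lambda(g\cdot 1)}{d_\lambda}, \tag{8}$$

$$P_\lambda(1^N)=\prod_{i<j}\frac{\gamma(x_i-x_j)}{\gamma(j-i)},\qquad\gamma(u)=\frac{\Gamma(\theta u+\theta)}{\Gamma(\theta u)}. \tag{9}$$

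The coefficients of the Laurent polynomial $\omega_\lambda$ are nonnegative and sum to one. Let $c_\lambda$ be its constant term. It vanishes unless $\sum_i\lambda_i=0$.

Let $\Pi f(S)=\int f(U_\phi)\,d\phi$. This orthogonal projection preserves each $\mathcal H_\lambda$, and Eq. (8) gives

$$\|\Pi\omega_\lambda\|^2=c_\lambda/d_\lambda=c_\lambda\|\omega_\lambda\|^2. \tag{10}$$

**Lemma 1.** *Let $\mu$ be a central complex measure with $\mu(\mathcal M)=1$, supported on $\{U:\dim\ker(1-U)\ge m\}$. Put $W_\lambda=d_\lambda|\mu(\omega_\lambda)|^2$. Then*

$$\mathbb P\{M(S)<m\}\le\sum_{\lambda\ne0}W_\lambda c_\lambda . \tag{11}$$

*Proof.* The set $\{M<m\}$ is open, torus-invariant and disjoint from the support of $\mu$. Take a smooth $f=\Pi f$ supported in it, with $0\le f\le1$. The central average of $f$ has a uniformly convergent spherical expansion, so

$$0=\mu(f)=\int f\,d\mathbb P+\sum_{\lambda\ne0}d_\lambda\langle f,\omega_\lambda\rangle\,\mu(\omega_\lambda).$$

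Let $f_\lambda$ be the component of $f$ in $\mathcal H_\lambda$. By Eq. (10), $|\langle f,\omega_\lambda\rangle|\le\|f_\lambda\|(c_\lambda/d_\lambda)^{1/2}$. Cauchy–Schwarz and $\|f\|^2\le\int f\,d\mathbb P$ now bound $\int f\,d\mathbb P$ by the right side of Eq. (11). Let $f$ increase to the indicator of the set. ∎

### B. A measure without low modes

**Lemma 2.** *Let $N\ge3$. For each $b\in\mathbb Z$ there is a central complex measure $\rho_b$, supported on $\{U:\operatorname{rank}(U-1)\le q\}$, such that for all $\lambda$*

$$\rho_b(\omega_\lambda)=\mathbf 1_{b\in X_\lambda}\prod_{x\in X_\lambda\setminus\{b\}}\frac1{x-b}. \tag{12}$$

*Proof.* For $\beta=2$, Weyl's character formula gives

$$(z-1)^{N-1}\omega_\lambda(z,1^{N-1})=(N-1)!\sum_{b\in X_\lambda}\frac{z^b}{\prod_{x\ne b}(b-x)}.$$

Extract the coefficient of $z^b$ by integration over the circle, and average over conjugation.

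For $\beta=1$, put

$$G(t_1,t_2)=(t_2-t_1)\,[(1-t_1)(1-t_2)]^{(N-3)/2}\,\omega_\lambda(t_1,t_2,1^{N-2})=\sum_{i,j}G_{ij}t_1^it_2^j .$$

The coefficients are absolutely summable and antisymmetric. The two-variable case of the Selberg-type integral of Ref. [15] states that, for large $\operatorname{Re}\zeta$,

$$\int_{0<t_1<t_2<1}G(t_1,t_2)\,(t_1t_2)^{\zeta-1}\,dt_1dt_2=C_N\prod_{x\in X_\lambda}\frac1{2\zeta+x},$$

where $C_N>0$ depends only on $N$. Negative parts of $\lambda$ are absorbed by shifting $\zeta$. Termwise integration turns the left side into

$$\sum_{i\ne j}\frac{G_{ij}}{j-i}\left(\frac1{\zeta+i}-\frac2{2\zeta+i+j}\right),$$

which is meromorphic in $\zeta$. Taking residues at $\zeta=-b/2$ shows that the right side of Eq. (12) equals

$$\frac2{C_N}\sum_{i\ne j}G_{ij}\,\frac{\mathbf 1_{2i=b}-\mathbf 1_{i+j=b}}{j-i}.$$

The weights multiplying $G_{ij}$ are square summable and independent of $\lambda$. This expression is therefore the integral of $G$ against a fixed $L^2$ function on $|t_1|=|t_2|=1$. Averaging over conjugation gives $\rho_b$. ∎

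Convolution of central measures multiplies their values on $\omega_\lambda$. The group action preserves $\operatorname{rank}(U-U')$, so bounds on $\operatorname{rank}(U-1)$ add under convolution.

From now on $N$ is large, and $m$ satisfies

$$m\equiv N\pmod q,\qquad N/2\le D\le N,\qquad D:=\beta m(m-1)/2. \tag{13}$$

Put $n=m+q-1$. Choose $B\subset X_0$ containing $0$ and $N-1$, whose successive differences all equal $q$, except for $n$ that equal $q+1$. Then $q|B|=N-m$. We call the $q$ integers strictly inside a long gap a *slot*. Place the slots in $[N/3,2N/3]$, at mutual distances at least $N/(4n)$.

Let $\mu$ be the convolution of the $\rho_b$, $b\in B$, normalized to total mass one. The normalization is possible because $B\subset X_0$. The measure $\mu$ is supported on $\operatorname{rank}(U-1)\le N-m$, so Lemma 1 applies. By Eq. (12), $W_\lambda=0$ unless $B\subset X_\lambda$.

Let $Q_0$ be the union of the slots, and put $J=X_0\setminus Q_0$. If $B\subset X_\lambda$, then $J\subset X_\lambda$ and each slot is either full or empty. For $q=1$ this is immediate. For $q=2$ it holds because successive points of $X_\lambda$ differ by odd numbers.

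Thus $X_\lambda=J\cup Q$ with $|Q|=qn$, and every $\lambda\ne0$ that contributes to Eq. (11) has an empty slot. Let $v\ge1$ be the number of empty slots. Put $\langle p\rangle=\max(N,|p|)$. List the numbers $\langle p\rangle/N$, $p\in Q$, as $\tau_1\ge\tau_2\ge\dots\ge1$, and set $\Lambda=N\tau_1$.

Fix an integer $s\ge4$, to be chosen below. Constants in the notation $\Lambda^{O(m)}$ and $N^{O(m)}$ may depend on $s$. The constants $C_0$ and $C_1$ are absolute.

### C. The weights $W_\lambda$

**Lemma 3.** *We have $W_\lambda\le\Lambda^{O(m)}(C_0\tau_s)^D$. If $v<s$, then $W_\lambda\le\Lambda^{O(m)}$.*

*Proof.* By Eq. (12), $W_\lambda=w(Q)/w(Q_0)$, where

$$w(Q)=\Delta(Q)^\beta\prod_{p\in Q}\varphi(p),\qquad\varphi(p)=\frac{\prod_{j\in J}|p-j|^\beta}{\prod_{b\in B}|p-b|^2}.$$

We first note a simple estimate. Suppose $Y\subset X_0$ has order $m$ points, with a bounded number in each interval of length $N/m$. Then, for every integer $p$,

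$$\prod_{y\in Y\setminus\{p\}}|p-y|=e^{O(m)}\langle p\rangle^{|Y\setminus\{p\}|}. \tag{14}$$

The upper bound is clear, and so is the lower bound when $|p|\ge2N$. Otherwise the $j$-th nearest point is at distance at least $cjN/m$, apart from boundedly many $j$, and Stirling's formula applies.

For $q=1$ we have $\varphi=1$. For $q=2$, the set $J$ consists of $n+1$ integer intervals $[a,b]$. In each of them $B$ contains the alternate points, including both ends. Such an interval contributes to $\varphi(p)^2$ the factor

$$\frac1{|p-a||p-b|}\prod_{j=a+1,a+3,\dots,b-1}\frac{(p-j)^2}{(p-j)^2-1}.$$

The last product lies in $[1,2]$. Applying Eq. (14) to the endpoints gives $\varphi(p)=e^{O(m)}\langle p\rangle^{-n-1}$.

For both values of $q$, Eq. (14) also gives $\Delta(Q_0)=e^{O(m^2)}N^{qn(qn-1)/2}$. All implied constants so far are absolute. Using $|p-p'|\le2\max(\langle p\rangle,\langle p'\rangle)$, we obtain

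$$W_\lambda\le C_0^D\prod_{a=1}^{qn}\tau_a^{\beta(m-a)}\le C_0^D\,\tau_1^{2sm}\,\tau_s^D .$$

If $v<s$, then $Q$ is obtained from $Q_0$ by replacing fewer than $2s$ points. This changes $O(m)$ factors of $\Delta$ and boundedly many factors $\varphi$, which proves the second bound. ∎

### D. The constant terms $c_\lambda$

**Lemma 4.** *For $\lambda\neq0$ with $B\subset X_\lambda$,*

$$c_\lambda\le\Lambda^{O(m)}\min\left(\tfrac34,\ \tau_1^{-1/2}\right)^N. \tag{15}$$

*If $v\ge s$, then also*

$$c_\lambda\le\Lambda^{O(m)}\left(\frac{C_1}{\sqrt s\,\tau_s}\right)^N. \tag{16}$$

*Proof.* We multiply by functions familiar from the asymptotic theory of Jack polynomials [16]. Let $\Phi(z)=\sum_j\Phi_jz^j$ be a finite product of factors

$$1-a+az\qquad\text{or}\qquad\left(\frac{1-a}{1-az^{\pm1}}\right)^\theta,\qquad0<a<1 .$$

The Pieri rules [14, VI (6.24)] give

$$\omega_\nu(z)\prod_i\Phi(z_i)=\sum_\lambda T(\nu,\lambda)\,\omega_\lambda(z),\qquad T\ge0 .$$

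The constant term on the left is an average of products of $N$ coefficients $\Phi_j$. Hence

$$T(\nu,\lambda)\,c_\lambda\le(\max_j\Phi_j)^N. \tag{17}$$

We describe two ways of passing from $\lambda$ to some $\nu$ with $T(\nu,\lambda)\ge\Lambda^{-O(m)}$. The estimates use only $|X_\lambda\setminus X_0|=O(m)$ and $\max_i|x_i|=O(\Lambda)$. Both steps preserve these properties, so they can be iterated $s$ times.

*Removing a column.* Suppose $\lambda_h>\lambda_{h+1}$. Put $\nu=\lambda-(1^h,0^{N-h})$, and take $\Phi=1-a+az$ with $a=h/N$. In the product of $P_\nu$ with the $h$-th elementary symmetric polynomial, $P_\lambda$ has coefficient one. Writing $X_\nu=\{y_1>\dots>y_N\}$, Eq. (9) gives

$$T(\nu,\lambda)=a^h(1-a)^{N-h}\prod_{i\le h<j}\left(1+\frac1{y_i-y_j}\right).$$

If $X_\nu=X_0$, the product equals $\binom Nh$. In general, the upper and lower groups of points contain all but $O(m)$ of the points of the corresponding groups in $X_0$. Omitting one point loses a factor at most $N$. The product is thus at least $N^{-O(m)}\binom Nh$. Since $\binom Nha^h(1-a)^{N-h}\ge1/(N+1)$, we get $T\ge N^{-O(m)}$.

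*Removing a row.* Suppose $l=\lambda_1>0$. Obtain $\nu$ by deleting this part and inserting a zero part. Take

$$\Phi=\left(\frac{1-a}{1-az}\right)^\theta,\qquad a=\frac{ql}{ql+N}.$$

The horizontal strip $\lambda/\nu$ meets exactly the columns of the positive part of $\lambda$. Its Pieri coefficient therefore reduces to the product, over the $l$ boxes of the first row, of

$$\frac{q\cdot\mathrm{arm}+\mathrm{leg}+1}{q\cdot\mathrm{arm}+\mathrm{leg}+q}.$$

This product is at least $\prod_{j=0}^{l-1}(qj+1)/(qj+q)\ge1/(2l)$. Using the binomial bound again,

$$T(\nu,\lambda)\ge\frac{(1-a)^{\theta N}a^l}{2l}\,\frac{P_\lambda(1^N)}{P_\nu(1^N)}\ge\Lambda^{-O(1)}\binom{ql+N}N^{-\theta}\frac{P_\lambda(1^N)}{P_\nu(1^N)}. \tag{18}$$

Now $\gamma(u)=(\theta u)^\theta e^{O(1/u)}$, and the two configurations differ in $O(m)$ points. So Eq. (9) gives

$$P_\lambda(1^N)/P_\nu(1^N)=N^{O(m)}[\Delta(X_\lambda)/\Delta(X_\nu)]^\theta .$$

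Let $h$ be the number of positive parts of $\lambda$, and put $u=N-h$. Then $X_\nu=\{x_2+1,\dots,x_h+1,u,x_{h+1},\dots,x_N\}$, and

$$\frac{\Delta(X_\nu)}{\Delta(X_\lambda)}=\prod_{2\le i\le h<j}\left(1+\frac1{x_i-x_j}\right)\cdot\frac{\prod_{y\in X_\nu\setminus\{u\}}|u-y|}{\prod_{j\ge2}(x_1-x_j)} .$$

Since $x_i-x_j\ge j-i$, the first product is at most $\binom{N-1}{h-1}$. By comparison with $X_0$, the numerator is at most $\Lambda^{O(m)}(h-1)!\,(N-h)!$. In the same way, the denominator is at least $\Lambda^{-O(m)}(ql+N-1)!/(ql)!$. Therefore

$$\Delta(X_\lambda)/\Delta(X_\nu)\ge\Lambda^{-O(m)}\binom{ql+N}N,$$

and Eq. (18) gives $T\ge\Lambda^{-O(m)}$. A negative last part is removed by the same argument, after the reflection $z\mapsto1/z$, $x\mapsto N-1-x$.

*Proof of Eq. (15).* An empty slot gives an index $h\in[N/4,3N/4]$ with $\lambda_h>\lambda_{h+1}$. Removing that column gives $\max_j\Phi_j\le3/4$.

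If $\tau_1>1$, remove instead the row belonging to the point of largest modulus. Then

$$\max_j\Phi_j=(1+ql/N)^{-\theta}\le\tau_1^{-1/2}.$$

Equation (17) gives both bounds.

*Proof of Eq. (16).* We use $\max_j\Phi_j\le(2\pi)^{-1}\int_{-\pi}^\pi|\Phi(e^{it})|\,dt$.

If $\tau_s<2$, remove the columns belonging to $s$ empty slots. Then $|\Phi(e^{it})|\le[1-\frac34\sin^2(t/2)]^{s/2}$, whose integral is $O(s^{-1/2})$.

If $\tau_s\ge2$, remove the rows belonging to the $s$ points of largest modulus. Each has $ql/N\ge\tau_s/2$. Then $|\Phi(e^{it})|\le[1+\tau_s^2\sin^2(t/2)]^{-s/4}$, whose integral is $O(s^{-1/2}\tau_s^{-1})$.

In both cases the implied constants are absolute, and Eq. (17) completes the proof. ∎

### E. Summation

Choose $s\ge4$ with $\sqrt s\ge2C_0C_1$. If $v<s$, Lemmas 3 and 4 give

$$W_\lambda c_\lambda\le\Lambda^{O(m)}(3/4)^{N/2}\tau_1^{-N/4}.$$

If $v\ge s$, take the geometric mean of Eq. (16) and the second bound in Eq. (15), with weights $D/N$ and $1-D/N$. The powers of $\tau_s$ cancel against Lemma 3, leaving

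$$W_\lambda c_\lambda\le\Lambda^{O(m)}2^{-D}\tau_1^{-(N-D)/2}.$$

For $t\ge1$, the number of sets $Q$ with $t\le\tau_1<2t$ is $(Nt)^{O(m)}$. Using $D\ge N/2$, we find an absolute constant $C_2$ such that

$$\sum_{\lambda\ne0,\ t\le\tau_1<2t}W_\lambda c_\lambda\le(3/4)^{N/2}\,(Nt)^{C_2m}\,t^{-(N-D)/2}. \tag{19}$$

Put $A_0=2C_2+2$. Let $m$ be the largest integer with $m\equiv N\pmod q$ and $m\le\sqrt{2N/\beta}-A_0$. For large $N$, Eq. (13) holds, and

$$N-D\ge N-\theta m^2\ge A_0m .$$

Equation (19) can therefore be summed over $t=1,2,4,\dots$. The total is at most $2(3/4)^{N/2}N^{C_2m}\le e^{-cN}$. By Lemma 1, $M(S)\ge m$ outside a set of this measure. This proves Theorem 2(a). ∎

## IV. CASE OF BROKEN TIME-REVERSAL SYMMETRY

Let $\beta=2$ and $m=\lfloor\sqrt{N-1}\rfloor$. Equation (13) holds. By Eq. (19), the terms of Eq. (11) with $\tau_1\le N^6$ sum to at most $e^{-cN}$.

For the remaining terms we need a bound on $c_\lambda$ with no loss in the power. We may assume $\sum_i\lambda_i=0$. Put

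$$R^2=\sum_{p\in Q}\left(p-\tfrac{N-1}2\right)^2 .$$

**Lemma 5.** *If $\tau_1>N^6$, then $c_\lambda\le(CN/R)^{N-1}$, with $C$ absolute.*

*Proof.* The coefficients of $\omega_\lambda$ are the weight multiplicities of the $U(N)$ representation $V_\lambda$, divided by its dimension.

Since $\tau_1>N^6$, some $h$ has $\lambda_h-\lambda_{h+1}\ge N^6$. Let $\eta$ have its first $h$ parts equal to $N^3(N-h)$ and the others equal to $-N^3h$. Put $\nu=\lambda+\eta$. Weyl's dimension formula gives

$$\dim V_\nu/\dim V_\lambda\le(1+N^{-2})^{N^2/4}\le2 .$$

Every integer vector $w$ with sum zero and $|w_1|,\dots,|w_{N-1}|\le N^2$ is a weight of $V_\eta$. Adding a fixed Gelfand–Tsetlin pattern of that weight maps the zero-weight patterns of $\lambda$ injectively to patterns of $\nu$ of weight $w$. Thus, if $w$ is a random weight of $V_\nu$, chosen with multiplicity,

$$\tfrac12(2N^2+1)^{N-1}c_\lambda\le\operatorname{Prob}\{|w_i|\le N^2\text{ for all }i<N\}. \tag{20}$$

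Let $\ell_i=\nu_i+(N+1)/2-i$. Let $Y$ be the diagonal of a Haar-random unitary conjugate of $\operatorname{diag}(\ell)$, and define $Y^0$ in the same way for $\nu=0$. The formulas of Harish-Chandra and Weyl give

$$\mathbb E\,e^{i\phi\cdot Y}=\omega_\nu(e^{i\phi})\,\mathbb E\,e^{i\phi\cdot Y^0}.$$

So $Y$ has the law of $w+Y^0$, with independent summands. Since $|Y_i^0|\le N/2$, Eq. (20) implies $c_\lambda\le4\sup f$, where $f$ is the density of $(Y_1,\dots,Y_{N-1})$.

The vector $Y$ is an affine image of a uniform point of the Gelfand–Tsetlin polytope [17]. Hence $f$ is log-concave. The covariance of $Y$ is

$$\operatorname{Cov}(Y_i,Y_j)=\frac{|\ell|^2}{N^2-1}\left(\delta_{ij}-\frac1N\right).$$

The slicing theorem of Klartag and Lehec [18] states that every log-concave probability density on $\mathbb R^d$ satisfies $\sup f\le C^d(\det\operatorname{Cov})^{-1/2}$, with $C$ absolute. Therefore $c_\lambda\le(CN/|\ell|)^{N-1}$.

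Finally, $\eta$ and $\ell-\eta$ are nonincreasing vectors with sum zero, so their inner product is nonnegative. Thus $|\ell|\ge|\ell-\eta|\ge R$. ∎

For $\beta=2$ we have $W_\lambda=\Delta(Q)^2/\Delta(Q_0)^2$. The arithmetic–geometric mean inequality gives $\Delta(Q)^2\le[2R^2/(m-1)]^{D/2}$. With the estimate of $\Delta(Q_0)$ in Lemma 3,

$$W_\lambda\le\left(\frac{CR}{N\sqrt m}\right)^D .$$

The condition $\sum_i\lambda_i=0$ fixes the sum of the points of $Q$. So at most $(5Nt)^{m-1}$ sets have $t\le R/N<2t$. Those with $\tau_1>N^6$ contribute to Eq. (11) at most

$$C^NN^m\,m^{-D/2}\,t^{\,m^2-N}.$$

Since $m^2-N\le-1$, this is summable over $t=1,2,4,\dots$. Since $D\ge N/2$ and $m\to\infty$, the sum is at most $e^{-N}$ for large $N$.

Lemma 1 now gives $M(S)\ge\lfloor\sqrt{N-1}\rfloor$ outside a set of measure $e^{-cN}$. Together with Eq. (4), this proves Theorem 2(b). ∎

## V. CASE OF NEARLY EQUAL LENGTHS

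The right side of Eq. (5) is continuous in $L$, by dominated convergence. At $L=(1,\dots,1)$ the levels are the negatives of the eigenphases, repeated with period $2\pi$. Therefore $G_k^S(r)=\Pi f(S)$, where $f(U)$ is the fraction of the $N$ ratios in one period that are at most $r$.

The function $f$ is central, takes values in $[0,1]$ and has mean $G_k(r)$. Its variance is at most $1/4$. By Eq. (10), it suffices to show that $c_\lambda\le2/N$ for $\lambda\ne0$.

We may assume $\sum_i\lambda_i=0$. The polynomial $\omega_\lambda$ is an eigenfunction of

$$\sum_i(z_i\partial_i)^2+\theta\sum_{i<j}\frac{z_i+z_j}{z_i-z_j}(z_i\partial_i-z_j\partial_j),$$

with eigenvalue

$$\mathcal E=\sum_i\lambda_i^2+\theta\sum_{i<j}(\lambda_i-\lambda_j)\ge\theta N\lambda_1>0 .$$

Let $a_{ijl}$ be the coefficient of $(z_i/z_j)^l$ in $\omega_\lambda$. It vanishes for $l>\lambda_1$, and by symmetry $\sum_{i<j}\sum_{l\ge1}a_{ijl}\le1/2$. Taking constant terms in the eigenvalue equation gives

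$$\mathcal E\,c_\lambda=4\theta\sum_{i<j}\sum_{l\ge1}l\,a_{ijl}\le2\theta\lambda_1 .$$

Hence $c_\lambda\le2/N$, which proves Theorem 3. ∎

## VI. SUMMARY AND CONCLUSIONS

The exponent $\beta'$ of Eq. (1) has been established for the spectrum of an individual one-vertex quantum graph with a generic scattering matrix, for $\beta=1$ and $\beta=2$. For all but an exponentially small fraction of these matrices, it holds up to order $\sqrt{2N/\beta}+O(1)$. At higher orders the ratios stay away from zero and infinity.

This threshold is set by the number of independent phases available to produce a degeneracy. For nearly equal lengths, agreement with random matrix theory in the body of the distribution continues past it. Such agreement therefore does not guarantee the universal tails.

The proofs do not cover $\beta=4$, or special vertex conditions such as Kirchhoff's. The constants $C_\pm$ have not been compared with their random matrix values. The exact threshold for $\beta=1$ and the borderline case $(k+1)^2=N$ for $\beta=2$ are left open.

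## REFERENCES

[1] V. Oganesyan and D. A. Huse, Phys. Rev. B **75**, 155111 (2007).

[2] Y. Y. Atas, E. Bogomolny, O. Giraud, and G. Roux, Phys. Rev. Lett. **110**, 084101 (2013).

[3] S. H. Tekur, U. T. Bhosale, and M. S. Santhanam, Phys. Rev. B **98**, 104305 (2018).

[4] P. J. Forrester, Commun. Math. Phys. **285**, 653 (2009).

[5] U. T. Bhosale, *Universal scaling of higher-order spacing ratios in Gaussian random matrices*, arXiv:2207.02140.

[6] T. Kottos and U. Smilansky, Ann. Phys. **274**, 76 (1999); S. Gnutzmann and U. Smilansky, Adv. Phys. **55**, 527 (2006).

[7] F. Barra and P. Gaspard, J. Stat. Phys. **101**, 283 (2000).

[8] G. Berkolaiko and B. Winn, Trans. Amer. Math. Soc. **362**, 6261 (2010).

[9] L. Alon and C. Vinzant, *Gap distributions of Fourier quasicrystals via Lee–Yang polynomials*, arXiv:2307.13498.

[10] J. von Neumann and E. Wigner, Phys. Z. **30**, 467 (1929).

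[11] M. V. Berry and M. Wilkinson, Proc. R. Soc. Lond. A **392**, 15 (1984).

[12] Y. Colin de Verdière and F. Truc, *Topological resonances on quantum graphs*, arXiv:1604.01732.

[13] W. Ledermann, Psychometrika **2**, 85 (1937); A. Shapiro, Psychometrika **47**, 187 (1982).

[14] I. G. Macdonald, *Symmetric Functions and Hall Polynomials*, 2nd ed. (Oxford University Press, 1995).

[15] V. A. Alba, V. A. Fateev, A. V. Litvinov, and G. M. Tarnopolsky, Lett. Math. Phys. **98**, 33 (2011); S. P. Albion, E. M. Rains, and S. O. Warnaar, Commun. Math. Phys. **388**, 735 (2021).

[16] A. Okounkov and G. Olshanski, Int. Math. Res. Not. **1998**, 641 (1998).

[17] Yu. Baryshnikov, Probab. Theory Relat. Fields **119**, 256 (2001).

[18] B. Klartag and J. Lehec, *Affirmative resolution of Bourgain's slicing problem using Guan's bound*, Geom. Funct. Anal. **35** (2025), arXiv:2412.15044.
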